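# Minimax exponents of simultaneous inference for a sparse precision matrix when $p\geq n^{1+c}$

Claude

*Autonomous unpublished manuscript*

## Public summary

- We find the minimax width of confidence bands for a Gaussian precision matrix with bounded spectrum and degree at most $K$. The result is exact up to a factor $n^{o(1)}$ when $n^{1+c}\le p\le n^{1/c}$ and $K\le n^{1-c}$.
- In this range, the rate of de-biased estimators has the optimal exponent when $K\le\sqrt p$ or $K\ge n^2/p$. It can be improved in between.
- The lower bound uses precision matrices in which every row is sparse, and it holds already for testing one edge.

**Abstract:** De-biased estimators recover the entries of a $p\times p$ Gaussian precision matrix with bounded spectrum and degree at most $K$ at the rate $n^{-1/2}+K/n$, apart from logarithms. The known matching lower bound requires $p\ge K^\nu$ with $\nu>2$. We remove this restriction and find that the rate changes. For fixed $c>0$, $n^{1+c}\le p\le n^{1/c}$ and $1\le K\le n^{1-c}$, the minimax width of simultaneous confidence intervals for any nonempty set of entries is, up to a factor $n^{o(1)}$,
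$$\frac1{\sqrt n}+\min\Big\{\frac Kn,\ \frac{\sqrt p}{n}+\frac{K^{3/2}\sqrt p}{n^2}\Big\}.$$
A band for the entire graph attains this width. It uses $K$ and is not claimed to be computationally efficient. The main result is the lower bound. Its proof combines a cavity expansion with a device that replaces dense perturbations of a precision matrix by statistically indistinguishable sparse ones.

**Keywords:** high dimensionality; simultaneous inference; Gaussian graphical models; minimax lower bound

**2020 Mathematics Subject Classification:** 62H22; 62C20

## 1 Introduction

The edges of a Gaussian graphical model are the nonzero off-diagonal entries of its precision matrix [1]. When each node has few neighbors, the matrix can be estimated with far fewer observations than variables, for example by nodewise regression [2] or by the ISEE method [3].

Confidence intervals for single entries were obtained by Ren et al. [4] and by Janková and van de Geer [5]. Chang et al. [6] treated many entries at once. Gao et al. [7], whose study is our starting point, calibrated the maximum over an arbitrary set of entries by a Gaussian bootstrap. They work with $p>n$, a bounded spectrum and degree $K=o(\sqrt n/\log p)$. This leaves the question of how narrow a valid band can be on the same class when $K$ is larger.

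The closest answer is due to Ren et al. [4]. They proved that the minimax rate for one entry is $n^{-1/2}+K\log p/n$, provided that $p\ge K^\nu$ for some $\nu>2$. Cai and Guo [8] use a similar restriction in regression. For $K>\sqrt p$, the argument of Ref. [4] gives only about $\sqrt p/n$, so the known bounds differ by a polynomial factor.

Work on dense regression does not close this gap. The noise variance can be estimated at rate $\sqrt p/n$ when the design covariance is known [9, 10]. Impossibility results for an unknown covariance [10, 11] use dense coefficients and unstructured designs. Neither is allowed in a graph of degree $K$.

In this study, we determine the exponent of the minimax width for $n^{1+c}\le p\le n^{1/c}$ and $K\le n^{1-c}$. In this range, and up to factors $n^{o(1)}$, the rate $n^{-1/2}+K/n$ is optimal precisely when $p\ge\min(K^2,n^2/K)$. In particular, it is optimal for all these $K$ once $p\ge n^{4/3}$.

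The upper bound is short. It combines the quadratic statistic of Refs. [9, 10] with the idea of finding weights from constraints on the observed design [12, 13]. The lower bound uses determinant-weighted priors as in Kiefer and Schwartz [14], moment matching as in Lepski et al. [15], and the cavity method from spin glass theory [16]. The new ingredients are a construction that conceals a shift of order $K^{3/2}\sqrt p/n^2$ and a way to carry it out with every row sparse.

Section 2 defines the procedure. Section 3 states the results, and Section 4 compares the rates. The proofs are in the Appendix.

**Notation.** We write $|v|$ for the Euclidean norm. For a matrix, $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ are the operator norm, the Frobenius norm and the largest absolute entry. The coordinate vectors are $e_j$, and $[d]=\{1,\dots,d\}$. Constants $C$ may change from line to line and do not depend on $n,p,K$. All statements concern large $n$.

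## 2 Simultaneous inference procedures

### 2.1 Model setting

The rows of the $n\times p$ matrix $X$ are independent $N(0,\Theta^{-1})$ vectors. Fix $M>1$. As in Ref. [7], let $\mathcal G(M,K)$ be the class of symmetric matrices with eigenvalues in $[1/M,M]$ and at most $K$ nonzero off-diagonal entries per row.

Fix $\alpha\in(0,1/2)$. For a nonempty set $G\subseteq[p]^2$, the minimax half-width $h_G^*$ is the infimum of those $h$ for which some estimator $\hat T$ satisfies
$$\inf_{\Theta\in\mathcal G(M,K)}P_\Theta\Big(\max_{(i,j)\in G}|\hat T_{ij}-\Theta_{ij}|\le h\Big)\ge1-\alpha .$$

### 2.2 The reweighted estimator

For a pair $I=\{i,j\}$, we have $X_I=X_{I^c}\beta+\varepsilon$. Both columns of $\beta$ are $2K$-sparse. The rows of $\varepsilon$ are $N(0,\Theta_{II}^{-1})$ and independent of $X_{I^c}$.

Take two disjoint subsamples of size $n'=\lfloor n/2\rfloor$. On the first, fit each column of $\beta$ by least squares over $2K$-sparse vectors. On the second, let $Z=X_{I^c}$ and $\hat\varepsilon=X_I-Z\hat\beta$. Given a symmetric matrix $A=A(Z)$, clip the eigenvalues of $\hat\varepsilon^{\rm T}A\hat\varepsilon$ to $[1/M,M]$ and invert. This estimates $\Theta_{II}$ and defines $\hat T_{ij}$. For $\hat T_{ii}$, use any fixed pair containing $i$.

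We consider two weights. The first is $A=I_{n'}/n'$. The second minimizes $\|A\|_F$ subject to
$$\operatorname{tr}A=1,\qquad \|A\|\le C_0\frac{\sqrt p}{n^{3/2}},\qquad |v^{\rm T}Z^{\rm T}AZv|\le C_0\frac{\sqrt{pK\log p}}{n}\tag{1}$$
for all $8K$-sparse unit vectors $v$. If (1) is infeasible, we use the first weight.

### 2.3 The simultaneous band

Put
$$h_1=\sqrt{\frac{\log p}n}+\frac{K\log p}n,\qquad h_2=\frac{\sqrt{p\log p}}n\Big(1+\frac{K^{3/2}\log p}n\Big).$$
Use the second weight when $h_2<h_1$ and the first otherwise. Report the intervals $\hat T_{ij}\pm C_1\min(h_1,h_2)$.

## 3 Theoretical results

**Assumption 3.1.** $p\ge n$, $K\ge1$ and $K\log p=o(n)$.

**Assumption 3.2.** For a fixed $c>0$, $n^{1+c}\le p\le n^{1/c}$ and $1\le K\le n^{1-c}$.

The first theorem shows that the band covers the entire matrix.

**Theorem 3.1.** Under Assumption 3.1, there are $C_0,C_1$ depending only on $M$ such that
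$$\inf_{\Theta\in\mathcal G(M,K)}P_\Theta\big(\|\hat T-\Theta\|_\infty\le C_1\min(h_1,h_2)\big)\ge1-O(1/p).$$

The main theorem shows that its exponent cannot be improved, even for one entry. Define
$$r_n=\frac1{\sqrt n}+\min\Big\{\frac Kn,\ \frac{\sqrt p}{n}+\frac{K^{3/2}\sqrt p}{n^2}\Big\}.$$

**Theorem 3.2.** Suppose that Assumption 3.2 holds, and fix $\epsilon>0$. There is $\delta_n\ge n^{-\epsilon}r_n$ such that, for every test of
$$H_0:\Theta_{12}=0\quad\text{against}\quad H_1:\Theta_{12}=\delta_n,\qquad\Theta\in\mathcal G(M,K),$$
the two maximal error probabilities sum to at least $1-o(1)$. The same statement holds for $\Theta_{11}=1$ against $\Theta_{11}=1+\delta_n$.

**Corollary 3.1.** Under Assumption 3.2, $h_G^*=n^{o(1)}r_n$, uniformly over all nonempty $G\subseteq[p]^2$.

Theorem 3.2 also limits support recovery. Consider any rule with familywise error at most $\alpha$ on $\mathcal G(M,K)$. For some matrix in this class, it finds an edge of size $\delta_n$ with probability at most $\alpha+o(1)$.

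The idea of the lower bound is as follows. Raising a diagonal entry by $\delta$ multiplies the unnormalized likelihood by $\exp(-\delta|y|^2/2)$, where $y$ is the corresponding data column. Adding an independent random perturbation to $\Theta$ multiplies it by a Laplace transform. We design perturbations whose log-Laplace transforms, combined with integer weights, equal $\delta|y|^2/2+o(1)$. These perturbations are dense. We then replace their entries by compound Poisson variables that are mostly zero. This contributes one more factor to the likelihood, which is the same under both hypotheses.

## 4 Numerical comparison of the rates

Table 1 evaluates Corollary 3.1; no simulation is involved. The last row is also the rate of the estimator in Ref. [4], whatever the value of $p$.

**Table 1.** The exponent $e$ for which $h_G^*=n^{-e+o(1)}$.

| | $K=n^{0.5}$ | $n^{0.6}$ | $n^{0.7}$ | $n^{0.8}$ | $n^{0.9}$ |
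|---|---|---|---|---|---|
| $p=n^{1.1}$ | 0.50 | 0.45 | 0.40 | 0.25 | 0.10 |
| $p=n^{1.2}$ | 0.50 | 0.40 | 0.35 | 0.20 | 0.10 |
| $p\ge n^{4/3}$ | 0.50 | 0.40 | 0.30 | 0.20 | 0.10 |

For $p<n^{4/3}$, the rate changes form at $K=\sqrt n$, $\sqrt p$, $n^{2/3}$ and $n^2/p$. Between $\sqrt p$ and $n^{2/3}$, the exponent does not depend on the degree.

## 5 Conclusions

Under Assumption 3.2, we have determined the exponent of the narrowest valid band for any set of entries, from one edge to the entire graph. We have not determined the subpolynomial factors. The lower bound also does not cover $p=n^{1+o(1)}$. Finally, both the sparse least squares fit and (1) involve exponentially many supports, and we do not know whether the improvement for $\sqrt p<K<n^2/p$ is attainable in polynomial time.

## Appendix

We first describe the construction for Theorem 3.2 and state four lemmas. We use standard Gaussian concentration, net arguments and the Hanson–Wright inequality [17], as well as Wick's formula and hypercontractivity [18]. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $1/n$.

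**Scales.** Fix $c,\epsilon_0>0$ and put $\eta=n^{-\epsilon_0}$. Let $k$ be an integer, $B$ a power of two and $d=kB$, with
$$k\ge n^{2/3},\qquad n^{1+c}\le d\le n^2/k.\tag{A.1}$$
Then $B\le k\le n^{1-c}$ and $d\le n^{4/3}$. Put $\nu=\sqrt{n/d}$ and $m=\lceil2/c\rceil$, so that $n\nu^{m+1}\to0$.

**The base model.** There is a node $0$, and there are groups $g=0,\dots,2m$. Each group has $d$ primary nodes and $d$ twin nodes, both indexed by $[d]$. Cut $[d]$ into $k$ blocks of length $B$. The $2B$ nodes of a group whose indices lie in one block form a *cell*.

Let $H$ be the symmetric orthogonal $d\times d$ matrix whose diagonal blocks are normalized Hadamard matrices. Put $\rho=(1-1/M)/2$. Under the base law $Q$, node $0$ and the groups are independent, node $0$ has variance one, and each group has covariance
$$\begin{pmatrix}I&\rho H\\ \rho H&I\end{pmatrix}.$$
Let $\Sigma_0$ and $\Theta_0$ be the covariance and precision matrices. Their off-diagonal entries lie within cells, and their eigenvalues lie strictly between $1/M$ and $M$.

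Let $y$ be the data column of node $0$. Let $U_g$ be the primary data of group $g$, and let $V_g$ be its twin data multiplied on the right by $H$. Write $S=X^{\rm T}X$.

A *site* is a pair $(g,w)$ with $w\in\{e_j,He_j:j\in[d]\}$. Its vector is $x=(U_gw,V_gw)\in\mathbb R^{2n}$. Let $X^0$ be the data obtained by multiplying $U_g$ and $V_g$ by $I-ww^{\rm T}$. We identify $X$ with $(X^0,x)$. Under $Q$, the vector $x$ is independent of $X^0$ and has law
$$\gamma=N(0,\Gamma),\qquad\Gamma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\otimes I_n .$$

Let $\mathcal S$ be the set of $s\in\{0,\pm1\}^d$ with exactly one nonzero entry per block. For uniform $s$, $\mathbb Ess^{\rm T}=I/B$. Every entry of $Hs$ has absolute value $B^{-1/2}$.

Let $\mathcal E(C)$ be the set of data for which $y$ and all site vectors have norm at most $C\sqrt n$ and, for every $g$,
$$\max_{s\in\mathcal S}|(U_gs,V_gs)|\le C\sqrt{nk},\qquad\Big\|\frac1d\binom{U_g}{V_g}\binom{U_g}{V_g}^{\rm T}-\Gamma\Big\|\le C\nu .$$

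**Lemma A.1.** There is $C_2$ such that $P_\Theta(\mathcal E(C_2))\ge1-e^{-n}$ whenever $\|\Theta-\Theta_0\|=o(1)$ and $\|\Theta-\Theta_0\|_F\le\sqrt n$.

Put $\mathcal E=\mathcal E(C_2)$. Choose a larger constant, defining $\mathcal E'$, so that replacing one site vector of any $X\in\mathcal E$ by a vector of norm at most $2\sqrt n$ gives a point of $\mathcal E'$. This is possible because the replacement changes the vectors above by $O(\sqrt n)$ and the normalized Gram matrix by $O(n/d)$. On the convex hull of $\mathcal E'$, the vector bounds persist and $\|X\|\le C\sqrt d$.

**A decomposition of the identity.** Let $(L_g,R_g)$ be $(U_0,U_0)$ for $g=0$, $(U_g,V_g/\rho)$ for odd $g$, and $(V_g/\rho,U_g)$ for even $g>0$. The matrices $W_g=L_gR_g^{\rm T}/d$ satisfy $\|W_g-I\|\le C\nu$ on $\mathcal E'$. Define
$$F_0=I-W_0,\qquad F_\ell=F_{\ell-1}-W_{2\ell-1}F_{\ell-1}W_{2\ell}.$$
Then $\|F_m\|\le C\nu^{m+1}$. Each $F_{\ell-1}$ is a signed sum of products $W_{\mathbf g}=W_{g_1}\cdots W_{g_q}$ with distinct letters $g_i\le2\ell-2$, and it vanishes when all $W_g=I$. Hence
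$$I=W_0+\sum_{(\ell,\mathbf g)}\pm W_{2\ell-1}(W_{\mathbf g}-I)W_{2\ell}+F_m,\tag{A.2}$$
where the sum is finite and $1\le q<2m$.

**Components.** A component is a random symmetric matrix $D$, specified by its form $\mathcal H=-\frac12\operatorname{tr}(DS)$. Its Laplace transform is $\Lambda(X)=\mathbb E e^{\mathcal H}$.

A *simple component* has $\mathcal H=t_1\eta n^{-1/2}y^{\rm T}U_0s$, where $s$ is uniform on $\mathcal S$ and $|t_1|\le1$.

A *component of type $(\ell,\mathbf g)$* has parameters $|t_1|\le1$ and $t_2,t_3,t_4\in[0,1]$. Its latent variables are independent: $s,s'$ are uniform on $\mathcal S$, and $\zeta_1,\dots,\zeta_q\sim N(0,I_d/d)$. Put
$$\lambda=t_4\eta,\qquad \beta^2=t_3\eta^2\sqrt{d/k}/n,\qquad \xi=(\xi_1,\xi_2)=\beta(V_{2\ell-1}s,V_{2\ell}s').$$
By (A.1), $\beta^2k\le\eta^2$. The form is
$$\begin{aligned}\mathcal H={}&\eta n^{-1/2}\big(t_1y^{\rm T}U_{2\ell-1}s+t_2y^{\rm T}U_{2\ell}s'\big)-\tfrac12\xi^{\rm T}\bar\Phi\xi\\&+\xi_1^{\rm T}L_{g_1}\zeta_1+\lambda\sum_{i<q}(R_{g_i}\zeta_i)^{\rm T}L_{g_{i+1}}\zeta_{i+1}+\xi_2^{\rm T}R_{g_q}\zeta_q .\end{aligned}$$
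We call $2\ell-1$ and $2\ell$ its *end groups*. The end group of a simple component is $0$.

To define $\bar\Phi$, let $\mathsf T$ be the symmetric block tridiagonal matrix with zero diagonal and $(i,i+1)$ block $R_{g_i}^{\rm T}L_{g_{i+1}}/d$. Let $\mathsf Y\zeta=(L_{g_1}\zeta_1,R_{g_q}\zeta_q)/\sqrt d$ and $\Phi_j=\mathsf Y\mathsf T^j\mathsf Y^{\rm T}$. Each of the four $n\times n$ blocks of $\Phi_j$ is a sum of at most $2^j$ products. Each product has $j+1$ factors $YY'^{\rm T}/d$, with $Y,Y'\in\{L_g,R_g\}$ for some $g$. Replace every factor by its $Q$-expectation, which is a multiple of $I_n$, to obtain $\bar\Phi_j$. Put
$$\Phi=\sum_{j\ge0}\lambda^j\Phi_j,\qquad\bar\Phi=\sum_{j\ge0}\lambda^j\bar\Phi_j .$$
The blocks of $\bar\Phi$ are constant multiples of $I_n$, so $D$ does not depend on the data. On $\mathcal E'$,
$$\|\Phi_j-\bar\Phi_j\|\le C^{j+1}\nu,\qquad(\Phi_{q-1}-\bar\Phi_{q-1})_{12}=W_{\mathbf g}-I.\tag{A.3}$$

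On $\mathcal E'$, integration over $\zeta$ gives $\Lambda=\det(I-\lambda\mathsf T)^{-1/2}\mathcal Z(t_1,t_2,t_3)$, where
$$\mathcal Z(t)=\mathbb E_{s,s'}\exp\big\{\eta\sqrt{nk}\,(t_1y_1^{\rm T}z+t_2y_2^{\rm T}z+t_3z^{\rm T}\mathsf Az)\big\},\tag{A.4}$$
$$z=(U_{2\ell-1}s,V_{2\ell-1}s,U_{2\ell}s',V_{2\ell}s')/\sqrt{nk}.$$
Here $y_1$ and $y_2$ contain $y/\sqrt n$ in the first and third slot, respectively. The matrix $\mathsf A$ contains $\eta(\Phi-\bar\Phi)/(2\nu)$ in the second and fourth slots. Their other entries are zero. All of $z,y_1,y_2,\mathsf A$ have bounded norm, and $\mathsf A$ does not depend on the end groups. For a simple component, $\Lambda=\mathcal Z$ has the same form with one end group, $y_2=0$ and $\mathsf A=0$.

Put $\delta_0=\rho^2\eta^4k^{3/2}d^{1/2}/n^2$. Since $\mathbb Ess^{\rm T}=I/B$, the following Taylor coefficients hold for the two kinds of component, respectively:
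$$[t_1t_2t_3]\log\mathcal Z=\delta_0\,y^{\rm T}W_{2\ell-1}(\Phi-\bar\Phi)_{12}W_{2\ell}\,y,\qquad[t_1^2]\log\mathcal Z=\frac{\eta^2k}{2n}y^{\rm T}W_0y.\tag{A.5}$$

**The auxiliary laws.** Let $\mathcal P$ be the set of unordered pairs of nodes lying in different cells. Node $0$ belongs to no such pair. Put $a=\sqrt\eta/k$, $\tau=\sqrt n\log n$ and
$$\psi(t)=\frac2B\sum_{i=1}^{20}\{\cosh(iat)-1\}=\kappa t^2+\psi_4(t),\qquad\kappa=\frac{a^2}B\sum_{i=1}^{20}i^2 .$$
With $[t]_\tau$ denoting $t$ clipped to $[-\tau,\tau]$, define
$$\Psi(X)=\sum_{\{u,v\}\in\mathcal P}\big\{\kappa S_{uv}^2+\psi_4([S_{uv}]_\tau)\big\}.$$

Take a list of independent components whose length is bounded in $n$, and a number $\delta'\in[0,\eta]$. Let $\omega$ collect the latent variables, with product law $\pi$. Let $D(\omega)$ be $\delta'e_0e_0^{\rm T}$ plus the sum of the components. The associated *auxiliary law* is
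$$\tilde P(dX,d\omega)\propto 1_{\mathcal E'}(X)\exp\{\Psi(X)-\tfrac12\operatorname{tr}(D(\omega)S)\}\,Q(dX)\,\pi(d\omega).$$
Its $X$-marginal has $Q$-density proportional to
$$1_{\mathcal E'}\exp\{\Psi-\delta'|y|^2/2\}\prod\Lambda.\tag{A.6}$$

Call $\omega$ *flat* if all entries of every $\zeta_i$ and $H\zeta_i$ are at most $d^{-1/2}\log n$ in absolute value. Put $\mathcal E^*=\mathcal E\cap\{\max_{\mathcal P}|S_{uv}|\le\tau\}$.

**Lemma A.2.** Every auxiliary law has the following properties.

(a) The event $\mathcal E$ holds w.o.p.

(b) Fix a site. If $\gamma\{x:(X^0,x)\in\mathcal A\}\le\varsigma$ for every $X^0\in\mathcal E'$, then $\tilde P(\mathcal A\cap\mathcal E)\le C\sqrt\varsigma$.

(c) W.o.p., $X\in\mathcal E^*$ and $\omega$ is flat.

**Lemma A.3.** Fix a component type and $t_4$. Under any auxiliary law, there is a random polynomial $P(t_1,t_2,t_3)$ such that $|\log\mathcal Z(t)-P(t)|\le n^{-20}$ w.o.p., with probability bounds uniform in $t\in[-1,1]^3$. Its degree is bounded in terms of $c,\epsilon_0$ alone. W.o.p., its coefficients of $t_1t_2t_3$ and $t_1^2$ differ from those of $\log\mathcal Z$ by $O(1/n)$.

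**Lemma A.4.** For every auxiliary law there are a constant $C_*$ and a prior on $\{\Theta\in\mathcal G(M,C_*k):\Theta_{00}=1+\delta'\}$ whose mixture of data laws is within $o(1)$ of (A.6) in total variation.

### Appendix A.1 The proof of Theorem 3.1

Fix a pair $I$. Each bound below holds with probability $1-O(p^{-3})$, which allows a union bound over pairs. We write $n$ for $n'$.

Let $v$ be a column of $\beta-\hat\beta$. On both subsamples, the sparse eigenvalues of order $8K$ are bounded above and below. The basic inequality for least squares on the first subsample gives $n|v|^2\le C\sqrt{n\log p}\,\|v\|_1$. Hence $|v|^2\le CK\log p/n$.

Condition on $Z$ and $\hat\beta$. For $\operatorname{tr}A=1$, the Hanson–Wright inequality bounds $\varepsilon^{\rm T}A\varepsilon-\Theta_{II}^{-1}$ by $C\|A\|\sqrt{n\log p}$. The cross terms $\varepsilon^{\rm T}AZv$ obey the same bound, because $|Zv|\le C\sqrt n$. Therefore
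$$\|\hat\varepsilon^{\rm T}A\hat\varepsilon-\Theta_{II}^{-1}\|\le C\|A\|\sqrt{n\log p}+C\frac{K\log p}n\max_u|u^{\rm T}Z^{\rm T}AZu|,$$
where $u$ ranges over $8K$-sparse unit vectors. This is $O(h_1)$ for $A=I_n/n$, and $O(h_2)$ under (1). Clipping and inversion are Lipschitz.

It remains to show that (1) is feasible. Write $Z=Y\Sigma_{I^cI^c}^{1/2}$, with $Y$ standard Gaussian and $\Sigma=\Theta^{-1}$. Let $F^\circ=F-(\operatorname{tr}F/n)I_n$, and take
$$A^*=I_n/n-(YY^{\rm T})^\circ/n^2 .$$
Its trace is one. Since $\|(YY^{\rm T})^\circ\|\le C\sqrt{np}$ with probability $1-2e^{-n}$, it satisfies the norm constraint.

For a fixed unit vector $u$, put $f=Yu$. Then $YY^{\rm T}=ff^{\rm T}+F$, where $F$ is Wishart and independent of $f$. Thus
$$f^{\rm T}A^*f=\frac{|f|^2}n-\Big(1-\frac1n\Big)\frac{|f|^4}{n^2}-\frac{f^{\rm T}F^\circ f}{n^2}.$$
For $1\le t\le n$, this is $O(\sqrt{pt}/n)$ with probability $1-Ce^{-t}$. Take $t=CK\log p$ and a $1/4$-net in the image under $\Sigma_{I^cI^c}^{1/2}$ of each coordinate subspace of dimension $8K$. This gives the last constraint. ∎

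### Appendix A.2 The proof of Theorem 3.2

It suffices to find two priors, with $\Theta_{00}=1$ and $\Theta_{00}=1+\delta$, whose mixtures have total variation distance $o(1)$. Unused nodes are made isolated. To obtain the edge statement, take an independent standard variable $y'$ and replace $(y,y')$ by $(y+y',y-y')/\sqrt2$. This preserves the spectrum and increases degrees by at most one. It creates the entry $(\Theta_{00}-1)/2$.

We treat separately the three terms in
$$r_n\le\frac1{\sqrt n}+\frac{\min(K,\sqrt p)}n+\frac Kn\min\Big(1,\frac{\sqrt{pK}}n\Big).\tag{A.7}$$

**The first term.** Compare $\Theta=I$ with the matrix obtained by increasing the entry of interest, and its symmetric partner, by $\eta/\sqrt n$. The Kullback–Leibler divergence is $O(\eta^2)$.

**The second term.** This is essentially the argument of Ref. [4]. We may assume $K\ge\sqrt n$. In this paragraph only, take $k=B=\lfloor\min(K,\sqrt p)/2\rfloor$. Compare $\Sigma=I$ with
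$$\Sigma=I+\eta n^{-1/2}(e_0s^{\rm T}+se_0^{\rm T}),\qquad s\text{ uniform on }\mathcal S .$$
The inverse has degree $k$, and $\Theta_{00}\ge1+\eta^2k/n$. For independent $s,s'$,
$$1+\chi^2=\mathbb E(1-\eta^2s^{\rm T}s'/n)^{-n}\le\{1+(e^{2\eta^2}-1)/k\}^k\to1 .$$

**The third term.** Assume (A.1), and put $\delta=\delta_0\eta^{2m}$. Choose an integer $J\ge2m$, at least as large as the degree in Lemma A.3, with $n\eta^{J+1}\to0$. Let $c_{ji}$ be the rational numbers defined by
$$\sum_{i=0}^Jc_{ji}(i/J)^l=1\{l=j\},\qquad0\le j,l\le J.$$
Let $N_0$ be a positive integer that clears the denominators of all products of at most four of them.

Fix a term $(\ell,\mathbf g)$ of (A.2) and a number $\theta\in[-1,1]$. Give the component of that type with $t=(\theta i_1,i_2,i_3,i_4)/J$ the integer weight
$$N_0\,c_{1i_1}c_{1i_2}c_{1i_3}c_{q-1,i_4}.$$
Consider the weighted sum of $\log\Lambda$. The determinants cancel because $\sum_ic_{1i}=0$. By Lemma A.3, summation over $i_1,i_2,i_3$ extracts the first coefficient in (A.5). By (A.3), summation over $i_4$ extracts its term of order $\lambda^{q-1}$, with error $O(n\eta^{J+1})$. Under any auxiliary law, the weighted sum is therefore w.o.p.
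$$N_0\theta\delta_0\eta^{q-1}\,y^{\rm T}W_{2\ell-1}(W_{\mathbf g}-I)W_{2\ell}\,y+o(1).$$
Choose $\theta=\pm\eta^{2m-q+1}/(2N_0)$, with the sign from (A.2). The prefactor becomes $\pm\delta/2$.

Similarly, give the simple component with $t_1=\theta i/J$ the weight $N_0c_{2i}$, where now $\theta^2=\delta n/(N_0\eta^2k)\le1$. Its weighted sum is $\frac\delta2y^{\rm T}W_0y+o(1)$.

Define $\tilde P_1$ by $\delta'=\delta$ and the components of positive weight. Define $\tilde P_0$ by $\delta'=0$ and those of negative weight. Each component is repeated independently as many times as the absolute value of its weight. The lists have bounded length, since $J$ does not depend on them.

By (A.2) and (A.6), the log-ratio of the two $X$-marginals is a constant plus
$$-\frac\delta2|y|^2+\frac\delta2y^{\rm T}(I-F_m)y+o(1)=O(n\nu^{m+1})+o(1)=o(1).$$
This holds on an event whose probability tends to one under both laws. Their total variation distance thus tends to zero.

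Lemma A.4 now gives the two priors, with
$$\delta=\rho^2n^{-(2m+4)\epsilon_0}\,k^{3/2}d^{1/2}/n^2.$$
They use degree at most $C_*k$ and dimension at most $C_*d$, after enlarging $C_*$.

Apply this construction with $c/2$ in place of $c$. If $K\le4C_*n^{2/3}$, the third term of (A.7) is at most a constant times the second. Otherwise take $k=\lfloor K/(2C_*)\rfloor$. Let $B$ be the largest power of two with $kB\le\min\{p/(2C_*),n^2/k\}$. Assumption 3.2 gives (A.1) with $c/2$. Moreover, $k^{3/2}d^{1/2}/n^2$ is at least a constant times the third term of (A.7). Taking $\epsilon_0$ small enough completes the proof. ∎

### Appendix A.3 The proof of Corollary 3.1

Theorem 3.1 gives $h_G^*\le Cr_n\log^{3/2}p$. Apply Theorem 3.2 to any entry of $G$, after relabeling the nodes. A band of half-width less than $\delta_n/2$ would give a test whose errors sum to at most $2\alpha<1$. Hence $h_G^*\ge n^{-\epsilon}r_n/2$ for each $\epsilon>0$ and large $n$. ∎

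### Appendix A.4 The proof of Lemma A.1

The vector bounds follow from Gaussian tails and a union bound, since $\log|\mathcal S|=o(n)$.

For a unit vector $v\in\mathbb R^{2n}$, the vector $\binom{U_g}{V_g}^{\rm T}v$ is centered Gaussian with covariance of bounded norm. The trace of this covariance differs from $d\,v^{\rm T}\Gamma v$ by at most $C\sqrt d\,\|\Theta^{-1}-\Sigma_0\|_F\le C\sqrt{nd}$. Bernstein's inequality and a $1/4$-net of the sphere in $\mathbb R^{2n}$ give the Gram bound. ∎

### Appendix A.5 The proof of Lemma A.2

We begin with two estimates.

Given $X\in\mathcal E'$ and $s,s'$, the vector $\zeta$ of a component is Gaussian. Its covariance is $(I-\lambda\mathsf T)^{-1}/d$, and its mean has norm at most $C|\xi|/\sqrt d=o(1)$. Hence
$$\tilde P(\text{all }|\zeta_i|\le2\mid X)\ge1-e^{-n}.\tag{A.8}$$

Next, $\nabla\Psi=X\Upsilon$ almost everywhere. Here $\Upsilon_{uv}=2\kappa S_{uv}+O(a^4\tau^3/B)$ on $\mathcal P$, and $\Upsilon_{uv}=0$ elsewhere. Work on the convex hull of $\mathcal E'$. If $f$ is a unit vector supported in one cell and $|Xf|\le C\sqrt n$, then
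$$|X\Upsilon f|\le C\big(\kappa d\sqrt n+d\,a^4\tau^3/\sqrt B\big)\le C\eta\sqrt n/k.$$
The last step uses $n\sqrt B\le k^2$. It follows that $\Psi$ is $1$-Lipschitz in each site vector. Summing squares over the columns and using $d\le k^2$, it is also $C\eta\sqrt n$-Lipschitz in the Frobenius norm.

**(a)** Condition on $\omega$ with all $|\zeta_i|\le2$. Then $D$ has bounded rank and $\|D\|\le C\eta$. The law of $X$ is $P_{\Theta_0+D}$ reweighted by $1_{\mathcal E'}e^\Psi$.

Extend $\Psi$ from $\mathcal E'$ with the same Lipschitz constant, and center it under $P_{\Theta_0+D}$. By Gaussian concentration and Lemma A.1, the total weight is at least $\frac14e^{-C\eta\sqrt n}$. By the Cauchy–Schwarz inequality, the weight of $\mathcal E^c$ is at most $e^{C\eta^2n-n/2}$. Together with (A.8), this proves (a).

**(b)** Fix $X^0$ arising from a point of $\mathcal E$, and let $\mathcal X=\{x:(X^0,x)\in\mathcal E'\}$. Then $X^0\in\mathcal E'$ and $\gamma(\mathcal X)\ge1/2$. We show that each factor $f(x)$ of (A.6), divided by a suitable constant, satisfies
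$$\int_{\mathcal X}(f^j+f^{-j})\,d\gamma\le C_j\quad\text{for each fixed }j.\tag{A.9}$$
By Hölder's inequality, their product then satisfies (A.9). The normalized conditional density of $x$ is consequently bounded in $L^2(\gamma)$, which proves (b).

If $\log f$ is $C$-Lipschitz on $\mathcal X$, then (A.9) follows from Lipschitz extension and Gaussian concentration. This covers $e^\Psi$. It also covers $\Lambda$ when the site lies in an end group, because the exponent in (A.4) has gradient $O(\eta)$ in $x$.

It remains to consider a site $(g_i,w)$ in a letter of the component. Put $\phi=w^{\rm T}\zeta_i$. Since the letters are distinct,
$$\mathcal H(X)=\mathcal H(X^0)+\phi\,x^{\rm T}v,$$
where $v$ depends on neither $x$ nor $\zeta_i$. When all $|\zeta_j|\le2$, we have $|v|\le C\eta\sqrt d$.

Let $\langle\cdot\rangle_0$ denote the posterior average at $X^0$. Under it, $\phi\sim N(0,1/d)$. The ratio $f=\Lambda(X)/\Lambda(X^0)$ equals $\langle e^{\phi x^{\rm T}v}\rangle_0$. It is at least one, because $\phi$ is centered and independent of $v$. By (A.8), on $\mathcal X$,
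$$f\le2\big\langle e^{\phi x^{\rm T}v}1\{|v|\le C\eta\sqrt d\}\big\rangle_0 .$$
Jensen's inequality gives $\int_{\mathcal X}f^jd\gamma\le2^j\,\mathbb E\exp(Cj^2\eta^2d\phi^2)\le C_j$.

**(c)** In the same notation, the posterior probability that $|\phi|>d^{-1/2}\log n$ and all $|\zeta_j|\le2$ is at most
$$\big\langle e^{\phi x^{\rm T}v}1\{|v|\le C\eta\sqrt d,\ |\phi|>d^{-1/2}\log n\}\big\rangle_0 .$$
Its $\gamma$-integral is at most $C\exp(-\frac14\log^2n)$. Markov's inequality, (a), (b) and (A.8) show that $\omega$ is flat w.o.p.

Every data column other than $y$ is half of a site vector. Columns in other cells are determined by $X^0$ and have norm $O(\sqrt n)$. A Gaussian tail bound and (b) give $|S_{uv}|\le\tau$ w.o.p. on $\mathcal P$. ∎

### Appendix A.6 The proof of Lemma A.3

For a random tensor $f(t)$, write $f\prec\varsigma$ if, for each $\epsilon>0$, $\|f(t)\|_F\le n^\epsilon\varsigma$ w.o.p. The probability bounds must be uniform in $t\in[-1,1]^3$ and in all block and state indices. Put $\chi=\sqrt{k/n}\le n^{-c/2}$.

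Say that $f\in\mathcal C_j$ if $f\prec1$ and $f-P\prec\chi^j$ for a random polynomial $P$ of bounded degree. We may take $P=\mathcal If$, the interpolant on a sufficiently large fixed grid. The operator $\mathcal I$ is linear.

The class $\mathcal C_j$ is closed under finite sums, tensor products, averages of polynomially many members, and bounded linear maps not depending on $t$. If $f\in\mathcal C_j$ is scalar and $f-1\prec\eta$, then $1/f\in\mathcal C_j$, by a truncated geometric series.

Each block $b$ of the end groups has $2B$ states $\sigma$, consisting of a position and a sign. Let $x_\sigma$ be the corresponding signed site vector, padded with zeros to fit $z$. Let $\Gamma_b$ be its covariance under $\gamma$.

For a set $I$ of boundedly many blocks, let $\langle\cdot\rangle_I$ be the Gibbs average defined by (A.4) with
$$z=(nk)^{-1/2}\sum_{b\notin I}x_{\sigma_b}.$$
A partial sum is an average of two full sums, so $|z|\le C$ on $\mathcal E'$.

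Call a matrix *admissible* if it is a finite, possibly empty, product of $\mathsf A$ and the $\Gamma_b$. A *monomial* is a function $O(z)=z^{\otimes l}\prod_iz^{\rm T}A_iz$ with admissible $A_i$. We prove by induction on $j$ that
$$\langle O(z)\rangle_I\in\mathcal C_j\quad\text{for every monomial }O\text{ and all bounded }I.\tag{A.10}$$
The case $j=0$ is clear. Assume (A.10) for $j$. Fix $b\notin I$ and a state $\sigma$ of $b$. Write $x=x_\sigma$ and $\langle\cdot\rangle'=\langle\cdot\rangle_{I\cup\{b\}}$, and let $z'$ be the sum without $b$.

**Step 1: inserting one site.** Let $\tilde O=O(z')\prod_ix^{\rm T}A_iz'$, with admissible $A_i$. We claim that $\langle\tilde O\rangle'\in\mathcal C_j$.

The average $\langle\cdot\rangle'$ and the $A_i$ do not depend on $x$. By Wick's formula, $\langle\tilde O\rangle'$ is a finite sum of Gaussian chaoses in $x$. Each pairing contributes a factor $z'^{\rm T}A_i^{\rm T}\Gamma_bA_{i'}z'$. Thus each kernel $T(t)$ is a bounded linear image of a monomial average, and $T-\mathcal IT\prec\chi^j$.

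The interpolation error of a chaos is the chaos with kernel $T-\mathcal IT$. By hypercontractivity, each fixed $L^r(\gamma)$ norm of a chaos is at most $C_r$ times the Frobenius norm of its kernel. Markov's inequality and Lemma A.2(a),(b) prove the claim.

**Step 2: restoring the block.** Put
$$\varphi_\sigma=(t_1y_1+t_2y_2)^{\rm T}x+2t_3x^{\rm T}\mathsf Az'+t_3\frac{x^{\rm T}\mathsf Ax-\operatorname{tr}(\mathsf A\Gamma_b)}{\sqrt{nk}}.$$
The subtracted trace is the same for all states of $b$. We therefore have the exact identity
$$u_\sigma(\tilde O):=2B\big\langle1\{\sigma_b=\sigma\}\tilde O\big\rangle_I=\frac{\langle\tilde O\,e^{\eta\varphi_\sigma}\rangle'}{(2B)^{-1}\sum_{\sigma'}\langle e^{\eta\varphi_{\sigma'}}\rangle'}.$$

For admissible $A'$, the Hanson–Wright inequality and Lemma A.2 give
$$\{x^{\rm T}A'x-\operatorname{tr}(A'\Gamma_b)\}/\sqrt{nk}\prec k^{-1/2}.\tag{A.11}$$
By Jensen's inequality, $\langle e^{C|x^{\rm T}A'z'|}\rangle'$ and $e^{C|x^{\rm T}y_i|}$ have bounded $\gamma$-moments of every fixed order. Hence they are $\prec1$.

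Since $\eta=n^{-\epsilon_0}$, we can truncate the exponentials in the identity at a fixed order, with error $\prec\chi^j$. The resulting terms lie in $\mathcal C_j$ by Step 1. The denominator differs from one by a quantity $\prec\eta$. Thus $u_\sigma(\tilde O)\in\mathcal C_j$.

On $\{\sigma_b=\sigma\}$ we have $z=z'+x/\sqrt{nk}$. Expanding, we see that the conclusion also holds when $O(z')$ is replaced by $O(z)$.

**Step 3: gaining a factor $\chi$.** If $O=z\otimes O'$, then
$$\langle O\rangle_I=\frac1{2B\sqrt{nk}}\sum_{b\notin I}\sum_\sigma x_\sigma\otimes u_\sigma(O').$$
The matrix with columns $x_\sigma$ has at most $4d$ columns and norm at most $C\sqrt d$. The linear map on the right does not depend on $t$. Its norm, relative to the largest norm of its inputs, is at most $Cd/(B\sqrt{nk})=C\chi$. Step 2 gives $\langle O\rangle_I\in\mathcal C_{j+1}$.

If $O=(z^{\rm T}A'z)O'$, use
$$z^{\rm T}A'z=\sum_{b\notin I}\frac{\operatorname{tr}(A'\Gamma_b)}{nk}+\frac1{\sqrt{nk}}\sum_{b\notin I}\Big\{x_{\sigma_b}^{\rm T}A'z'_b+\frac{x_{\sigma_b}^{\rm T}A'x_{\sigma_b}-\operatorname{tr}(A'\Gamma_b)}{\sqrt{nk}}\Big\},$$
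where $z'_b$ omits $b$. The first sum is bounded and does not depend on $t$ or on the states. By Step 2 and (A.11), the second contributes $O(\chi)$ times an average of members of $\mathcal C_j$. Induction on the number of quadratic factors gives $\langle O\rangle_I\in\mathcal C_{j+1}$.

This proves (A.10). All degrees used depend only on $j$, the size of the monomial, $c$ and $\epsilon_0$.

**Step 4: integration.** We have
$$\nabla\log\mathcal Z=\eta\sqrt{nk}\,\big(y_1^{\rm T}\langle z\rangle_\emptyset,\ y_2^{\rm T}\langle z\rangle_\emptyset,\ \langle z^{\rm T}\mathsf Az\rangle_\emptyset\big).$$
Choose $j$ with $\chi^j\le n^{-23}$, and integrate the interpolants along the segment from $0$ to $t$. This defines $P$. The interpolation errors are always $O(n)$ on $\mathcal E'$. By Fubini's theorem, the part of the segment where they exceed $n^{-21}$ has expected length smaller than every power of $1/n$. Hence $|\log\mathcal Z-P|\le n^{-20}$ w.o.p.

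The derivatives of $\log\mathcal Z$ of order at most four are cumulants of variables bounded by $Cn$, so they are $O(n^4)$. The coefficients of $P$ are $O(n)$. Finite differences with step $n^{-5}$ show that the derivatives of order at most three at zero agree within $O(1/n)$. ∎

### Appendix A.7 The proof of Lemma A.4

Let $\omega$ be flat. The entries of $\beta Hs$ are at most $\eta/\sqrt d$, so
$$|D_{uv}|\le C\eta\log^2n/d\qquad(u,v\ne0).$$
Row $0$ of $D$ has boundedly many nonzero entries in each cell, each of size $O(\eta/\sqrt n)$.

**The prior.** Choose constants $b_1,\dots,b_{20}$ with $\sum_ib_ii^l=1\{l=1\}$ for $1\le l\le20$. For $\{u,v\}\in\mathcal P$, let
$$E_{uv}=a\sum_{i=1}^{20}i\,(\Pi_i-\Pi_i'),$$
where $\Pi_i$ and $\Pi_i'$ are Poisson with means $1/B+b_iD_{uv}/a$ and $1/B$. All these variables are independent, also across pairs. The means are positive because $|D_{uv}|/a=o(1/B)$. At all other positions, put $E_{uv}=D_{uv}$. Set $\Theta=\Theta_0+E$.

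Call the Poisson variables *light* if, for every node $u$, their total over pairs containing $u$ is at most $Ck$, and their total between $u$ and any one cell is at most $\log n$. For a suitable $C$, this holds w.o.p. whenever the variables are independent with means at most $3/B$.

Restrict to flat $\omega$ and light Poisson variables. Weight this measure by $(\det\Theta)^{-n/2}$ and normalize. This is the prior.

**Its support.** Every node has degree at most $C_*k$, because $B\le k$. Outside row and column $0$, the absolute row sums of $E$ are $O(\sqrt\eta)$. Row $0$ has norm $O(\eta)$. Thus $\|E\|=o(1)$ and $\Theta\in\mathcal G(M,C_*k)$. Also, $\|E\|_F^2\le C(1+\eta B\log n)\le n$, so Lemma A.1 applies.

We next bound $\Sigma=\Theta^{-1}$ on $\mathcal P$. The squared norm of a matrix is at most the product of its largest absolute row sum and column sum. The submatrix of $E$ between two different cells therefore has norm at most $Ca\log n\le1/k$. The columns of $E$ in one cell form a matrix of squared norm at most
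$$C\{ka^2\log n+(\eta\log^2n/k)^2+\eta^2/n\}\le C/k .$$
The vector $\Sigma_0e_u$ is supported in the cell of $u$. From
$$\Sigma=\Sigma_0-\Sigma_0E\Sigma_0+\Sigma_0E\Sigma E\Sigma_0$$
we obtain $|\Sigma_{uv}|\le C/k\le n^{-1/2}$ on $\mathcal P$. Bernstein's inequality now shows that $\mathcal E^*$ holds w.o.p., uniformly over the support of the prior.

**Its mixture.** The determinant weight cancels the determinant in the likelihood. The joint density of $(X,\omega)$ with respect to $Q\otimes\pi$ is thus proportional to
$$1\{\text{flat}\}\ \mathbb E_\Pi\big[e^{-\operatorname{tr}(ES)/2}1\{\text{light}\}\big].$$

Let $X\in\mathcal E^*$. Then $a|S_{uv}|\le n^{-1/6}$ on $\mathcal P$. Tilting by $e^{-\operatorname{tr}(ES)/2}$ leaves the Poisson variables independent, with means at most $3/B$. Dropping the lightness indicator therefore changes the expectation by a factor $1+o(1)$.

For $|t|\le\tau$ and $\{u,v\}\in\mathcal P$,
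$$\log\mathbb Ee^{-tE_{uv}}=\psi(t)+\frac{D_{uv}}a\sum_ib_i(e^{-iat}-1)=\psi(t)-D_{uv}t+O(n^{-21/6}).$$
Here $i$ is the summation index. There are $O(n^{8/3})$ pairs, so the errors sum to $o(1)$. On the event that $X\in\mathcal E^*$ and $\omega$ is flat, the joint density is consequently proportional to
$$(1+o(1))\exp\{\Psi(X)-\tfrac12\operatorname{tr}(DS)\}.$$

This event has probability tending to one under the prior, as shown above, and under $\tilde P$, by Lemma A.2(c). The two joint laws, and hence their $X$-marginals, are within $o(1)$ in total variation. ∎
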